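# Limits of Elementary Approximation for Gaussian Tails and for Differential Equations with Rational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the accuracy of elementary formulae with arbitrary real constants. Suppose that a function is defined by a nonsingular system of $m$ equations, each of which is polynomial of degree at most $d$ or evaluates $\exp$ or $\arctan$. Then its uniform distance on $[0,1]$ from the standard Gaussian tail function is at least $\exp(-(md)^{Cm})$. For $m\ge2$, $d\ge m^2$ and large $d^m$, this is optimal up to the value of $C$. The method extends to every function analytic on $[0,1]$ that solves a regular initial value problem at $0$, linear or not, with rational initial values and a right-hand side rational over $\mathbb Q$. Either such a function is elementary on some subinterval, or its distance from all formulae with $d=2$ and $m\ge2$ is at least $\exp(-2^{m^C})$.

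## 1 Introduction

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Many bounds for $\Phi(-x)$, $x>0$, have the form $\phi(x)/h(x)$ with a short elementary expression $h$. Gordon (1941) takes $h(x)=x$ and $h(x)=x+1/x$, and Birnbaum (1942) and Shenton (1954) use a square root. Dümbgen (2010) unifies these bounds by stopping Laplace's continued fraction after $k$ steps and fitting the last denominator. In the revised version of his paper, this gives a uniform relative error $O(k^{-2})$. Avram (2013) fits exponentials, and Gasull and Utzet (2014) optimize the constants in several other expressions.

How far can this go? By Liouville's theorem on integration in finite terms, the error is never zero. But that says nothing about its infimum over all choices of the constants. Limits can produce new functions, as $(x^t-1)/t\to\log x$ shows. With unrestricted use of $\sin$ and $\arcsin$, one fixed formula even approximates every continuous function on $[0,1]$ (Yarotsky 2021).

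We measure a formula by its *type* $(m,d)$. It is a nonsingular system of $m$ equations, each of which is polynomial of degree at most $d$ or evaluates $\exp$ or $\arctan$. The coefficients are arbitrary real numbers, and implicit definitions are allowed. Let
$$
\varepsilon(m,d):=\inf_h\ \sup_{x\ge0}\Bigl|\frac{\phi(x)/h(x)}{\Phi(-x)}-1\Bigr|,
$$
where $h$ runs through the positive functions of type $(m,d)$ on $[0,\infty)$. We prove that
$$
\varepsilon(m,d)\ \ge\ \exp\bigl(-(md)^{Cm}\bigr)\qquad(m\ge1,\ d\ge2), \tag{1}
$$
and that for $m\ge2$, $d\ge m^2$ and large $d^m$,
$$
\exp(-d^{Cm})\ \le\ \varepsilon(m,d)\ \le\ \exp(-d^{m/10}). \tag{2}
$$

This gap is a general phenomenon. Let $f$ be analytic on $[0,1]$ with rational Taylor coefficients at $0$. Suppose that it solves a rational differential equation over $\mathbb Q$ which is linear or is regular at the initial point. We show that either $f$ is itself elementary on a subinterval, or
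$$
\sup_{[0,1]}|F-f|\ \ge\ \exp\bigl(-2^{m^C}\bigr)\quad\text{for all $F$ of type }(m,2),\ m\ge2. \tag{3}
$$
Thus, for these functions, the impossibility of an exact elementary formula always implies a quantitative statement about approximate ones.

The closest earlier results known to us are of three kinds.

- Rosenlicht (1976), Risch (1976) and Prelle and Singer (1983) treat exact elementary solutions, implicit ones and first integrals. Our use of closed differential forms comes from this theory and from Ax (1971).
- Limits of o-minimal families are again definable (Marker and Steinhorn 1994). Combined with non-definability theorems like those of van den Dries, Macintyre and Marker (1997), this gives positive lower bounds for a fixed formula, but no rate.
- Multiplicity estimates (Gabrielov 1999) bound the order of contact at a point, and Grigoriev (1994) bounds deviations as $x\to\infty$. Neither controls the error on an interval uniformly in the constants.

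For upper bounds on operation counts we refer to Borwein and Borwein (1988).

Dümbgen's method is to differentiate the approximation error with respect to $x$. We differentiate with respect to the constants in the formula as well. Section 2 provides the tools. In Section 3 we show that a very accurate formula produces approximate first integrals of the differential equation on an open set. For the Gaussian tail this contradicts Green's theorem. Section 4 proves (3) and gives a criterion for the sharper bound (1).

## 2 First Steps

### 2.1 Elementary functions of type $(m,d)$

Let $m\ge1$, $d\ge2$ and $p=(p_0,\dots,p_m)$. Consider functions $E_1,\dots,E_m$ on $\mathbb R^{m+1}$, each of which is
$$
\text{a real polynomial of degree}\le d,\qquad p_j-\exp(p_k)\qquad\text{or}\qquad p_j-\arctan(p_k).
$$
We call $F$ *elementary of type $(m,d)$* on an interval $I$ if, for some such $E_i$, there is a continuous curve $\gamma(x)=(x,\gamma_1(x),\dots,\gamma_m(x))$ with $F=\gamma_m$ and
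$$
E_1=\dots=E_m=0,\qquad \det(\partial E_i/\partial p_j)_{i,j=1}^m\ne0\qquad\text{on }\gamma(I).
$$
Then $\gamma$ is analytic. Intervals always have positive length.

Away from its singularities, each of the operations $+,-,\times,/,\sqrt{\ },\exp,\log,\arctan$ costs one equation with $d=2$. Sine and cosine cost a bounded number within one period, by the half-angle substitution. Dümbgen's square root expressions of order $k$ have type $(2,k+2)$.

**Conventions.** The letter $C$ denotes constants which may change from line to line. They depend only on the function to be approximated and on objects fixed along with it. In particular, they do not depend on $m$, $d$, $I$ or the coefficients of the $E_i$. Vectors carry the maximum norm.

Let $I\subset[0,1]$ be compact with length $\ell$. A positive number is *moderate* if it is at most
$$
(2/\ell)^{(md)^{Cm}} .
$$
If $\Lambda$ is moderate, so is $\Lambda^{(md)^{Cm}}$. We write $a\preceq b$ if $|a|\le\Lambda b$ with a moderate $\Lambda$. A compact interval $J\subset I$ is *long* if $1/|J|$ is moderate.

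A *Nash function* is an analytic semialgebraic function. We use basic facts on semialgebraic sets as in Bochnak, Coste and Roy (1998).

**Commuting derivatives.** Put $H_i:=\log|p_j|-p_k$ if $E_i=p_j-\exp(p_k)$, and $H_i:=E_i$ otherwise. The forms $\mathrm dp_0,\mathrm dH_1,\dots,\mathrm dH_m$ are rational, and they are independent along $\gamma$. By Cramer's rule there is a polynomial $Q$ of degree at most $Cmd$, without zeros on $\gamma(I)$, with the following properties. On $\{Q\ne0\}$, the functions $p_0,H_1,\dots,H_m$ are local analytic coordinates. Their coordinate vector fields $\xi_0,\dots,\xi_m$ are $1/Q$ times polynomial vector fields of degree at most $Cmd$.

These fields commute, and $\gamma'=\xi_0\circ\gamma$. For a function $G$ of $p$, let $\nabla G$ be the row $(\xi_1G,\dots,\xi_mG)$, and let $H$ be the column of the $H_i$. Then $\nabla p_0=0$ and
$$
\mathrm dG=(\xi_0G)\,\mathrm dp_0+\nabla G\,\mathrm dH,\qquad (\nabla G\circ\gamma)'=\nabla(\xi_0G)\circ\gamma . \tag{4}
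$$
We say that $G\circ\gamma$ has *degree at most $D$* on $J$ if $G$ is a quotient of polynomials of degree at most $D$ whose denominator has no zero on $\gamma(J)$. Its derivative then has degree at most $2D+Cmd$.

**Lemma 1.** *(a) A function of degree at most $D$, where $D\ge d$, has at most $(mD)^{Cm^2}$ isolated zeros.*

*(b) Let $b$ be analytic on $J$, and let $b',\dots,b^{(k+1)}$ together have fewer than $M$ isolated zeros, $M\in\mathbb N$. Then on some subinterval of length $|J|/(3M)$,*
$$
|b^{(j)}|\le (6jM/|J|)^j\sup_J|b|,\qquad 1\le j\le k .
$$

Part (b) is a subdivision device in the manner of Bombieri and Pila (1989).

**Proof of Lemma 1.** (a) We use Khovanskii's theorem (see Gabrielov and Vorobjov 2004). A system of $n$ equations on $\mathbb R^n$, polynomial of degree at most $D$ in the coordinates and in a Pfaffian chain of length $q$ and degree $\alpha$, has at most $2^{q(q-1)/2}D^n(n(\alpha+D))^q$ nonsingular solutions.

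The functions $\exp(p_k)$, $1/(1+p_k^2)$ and $\arctan(p_k)$ needed for the $E_i$ form a chain with $q\le2m$ and $\alpha\le3$. Suppose that $P\circ\gamma\not\equiv0$ has $k$ zeros, where $\deg P\le D$. Choose a small regular value $t>0$ of $(P\circ\gamma)^2$. Then $E_1=\dots=E_m=P^2-t=0$ has at least $k-1$ nonsingular solutions, and the claim follows.

(b) Take a subinterval of length $|J|/M$ with none of the isolated zeros in its interior. There each $|b^{(j)}|$, $1\le j\le k$, is monotone. The mean value theorem for $j$-th differences with step $|J|/(3jM)$ gives a point in each outer third at which the asserted bound holds. Hence it holds on the middle third. ∎

### 2.2 Primitives in terms of derivatives

The next lemma expresses a primitive through derivatives, with coefficients that do not depend on the size of the constants in the formula. Note that $\rho$ may contain terms like $e^{\lambda x}$ with arbitrarily large $\lambda$. Write $\|b\|_m:=\max_{0\le j\le m}\sup|b^{(j)}|$, the supremum being taken over the current interval.

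**Lemma 2.** *Let $J$ be long, let $\rho:J\to\mathbb R^m$ have components of degree at most $(md)^C$, and let $b:J\to\mathbb R$ be smooth with $\|b\|_m\preceq1$. Then on a long subinterval,*
$$
b\rho=\Bigl(\sum_{j=0}^{m-1}\beta_j\rho^{(j)}\Bigr)'
$$
*with smooth real functions $\beta_j\preceq1$.*

**Proof of Lemma 2.** We describe a step which removes one nonzero component of $\rho$. It is used at most $m$ times, and it raises the degree from $D$ to at most $C(D+md)$. So all functions whose zeros we count have degree at most $(md)^{Cm}$. By Lemma 1(a), one moderate integer $M$ exceeds the total number of isolated zeros involved in any step.

Let $\Lambda\ge\max(M,6(m+1))$ be a bound for $1/|J|$ and $\|b\|_m$, and put $L:=\Lambda^{6(m+1)}$. Choose a component $\rho_i\not\equiv0$ and put $\lambda:=\rho_i'/\rho_i$. On some compact subinterval of length $\Lambda^{-3}$ we have $\rho_i\ne0$, and either $|\lambda|\le L$ throughout or $|\lambda|\ge L$ throughout. In both cases we construct $\tau$ and $v$ with
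$$
(\tau v)'+\lambda\tau v=b. \tag{5}
$$

*Case 1: $|\lambda|\le L$.* By Lemma 1(b), $\|\lambda\|_m\le L^2$ on a subinterval of length $1/L$. Put $\tau:=1$ and solve (5) with $v=0$ at the left endpoint. Then $|v|\le e\Lambda/L\le1$. Repeated differentiation of (5) gives $\|v\|_m\le L^{3m}$.

*Case 2: $|\lambda|\ge L$.* Put $\tau:=1/\lambda$. By Lemma 1(b), on a subinterval of length $\Lambda^{-5}$,
$$
|\tau^{(j)}|\le\Lambda^{5(m+1)}/L\le2^{-m-2},\qquad 0\le j\le m+1 .
$$
Let $x_0$ be the left endpoint if $\tau>0$, and the right endpoint if $\tau<0$. We claim that any solution of (5) with $v^{(m)}(x_0)=0$ satisfies
$$
\|v\|_m\le2\|b\|_m. \tag{6}
$$
Indeed,
$$
v^{(j)}+\sum_{n=0}^{j+1}\binom{j+1}{n}\tau^{(j+1-n)}v^{(n)}=b^{(j)} .
$$
This bounds $|v^{(j)}|$ for $j<m$, and also $|v^{(m)}+\tau v^{(m+1)}|$, by $\|b\|_m+\|v\|_m/2$. The maximum of $|v^{(m)}|$ is attained at a point other than $x_0$. There $\tau v^{(m)}v^{(m+1)}\ge0$, so the same bound holds for $|v^{(m)}|$. This proves (6).

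By (6) with $b=0$, a nonzero solution of the homogeneous equation has $v^{(m)}(x_0)\neq0$. Hence (5) does have a solution with $v^{(m)}(x_0)=0$, and we choose it.

In both cases, (5) yields
$$
b\rho=(\tau v\rho)'+v\tilde\rho,\qquad \tilde\rho:=\tau(\lambda\rho-\rho').
$$
The $i$-th component of $\tilde\rho$ vanishes, and so does every component that vanished before. The norms of $v$, $\tau$, $\tau\lambda$ and the inverse length of the new interval are at most $\Lambda^{18m(m+1)}$.

Now repeat the step with $(v,\tilde\rho)$. After at most $m$ steps the remainder is zero. The final value of $\Lambda$ is moderate, because $(18m(m+1))^m\le(md)^{Cm}$. Expanding the successive $\tilde\rho$ by Leibniz' rule gives the assertion. ∎

### 2.3 From a curve to a cube

Let $\mathbf f:[0,x_0]\to\mathbb R^l$, $x_0\le1$, be an analytic curve with first component $x$. We call it *arithmetic* if its components are algebraically independent over $\mathbb R$ and occur among the components of an analytic germ $w$ at $0$ of the following kind. The Taylor coefficients of $w$ are rational, and either

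- $w'=V(w)$, where $V$ is rational over $\mathbb Q$ and regular at $w(0)$, or
- $w'=B(x)w$, where $B$ is a matrix over $\mathbb Q(x)$.

**Lemma 3.** *Let $\mathbf f$ be arithmetic. For every nonzero real polynomial $P$ of degree at most $D$, $D\ge2$, and every interval $J\subset[0,x_0]$, there is an $x\in J$ with*
$$
\operatorname{dist}\bigl(\mathbf f(x),\{P=0\}\bigr)\ge(|J|/2)^{D^C}.
$$

The passage from multiplicities and heights to lower bounds is standard in transcendence theory; compare Binyamini (2019).

**Proof of Lemma 3.** Let the largest coefficient of $P$ have modulus $1$, and put $\chi:=P\circ\mathbf f\not\equiv0$. The order of $\chi$ at $0$ is at most $D^C$. This is the multiplicity estimate of Gabrielov (1999) for a nonsingular trajectory of a polynomial vector field in the first case, and that of Bertrand and Beukers (1985) for linear systems in the second.

For $N\ge2$, the first $N$ Taylor coefficients of $\mathbf f$ have a common denominator at most $\exp(N^C)$. In the first case this follows by differentiating the equation repeatedly. In the second it follows from the linear recurrences with polynomial coefficients for the Taylor coefficients.

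Consider the linear map from the coefficients of $P$ to the Taylor coefficients of $\chi$ up to order $D^C$. It is injective, and its entries and their common denominator are at most $\exp(D^C)$. By Cramer's rule, one of these Taylor coefficients has modulus at least $\exp(-D^C)$. So $|\chi|\ge\exp(-D^C)$ somewhere on a fixed small circle around $0$. On a fixed complex rectangle containing this circle and $[0,x_0]$, we have $|\chi|\le e^{CD}$.

Identify the rectangle conformally with the unit disc, and fix a smaller disc containing the circle and the interval in its interior. By Jensen's formula, $\chi$ has $n\le D^C$ zeros $z_i$ in the smaller disc. Dividing by their Blaschke product and applying Harnack's inequality gives
$$
|\chi(x)|\ge\exp(-D^C)\prod_{i=1}^n|x-z_i|\qquad\text{on }[0,x_0].
$$
Some $x\in J$ has distance at least $|J|/(2n+2)$ from all $z_i$, so $|\chi(x)|\ge(|J|/2)^{D^C}$. Finally, the gradient of $P$ is at most $e^{CD}$ within distance $1$ of the curve. ∎

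**Quantifier elimination.** We use the following bound (Basu, Pollack and Roy 2006, Theorem 14.16). Consider a prenex formula over $\mathbb R$ with $\omega$ quantifier blocks of at most $n$ variables each, involving $N$ polynomials of degree at most $D$, $D\ge2$. It is equivalent to a quantifier-free formula in which the degrees of the polynomials sum to at most $(ND)^{Cn^\omega}$. Integer coefficients with at most $b$ bits lead to integer coefficients with at most $bD^{Cn^\omega}$ bits. Here $C$ depends only on $\omega$ and the number of free variables.

**Lemma 4.** *Fix $l$. Let $S\subset\mathbb R^n$, $n\le Cm$, be compact and described without quantifiers by at most $(md)^C$ polynomials of degree at most $(md)^C$. Let $\Pi:S\to\mathbb R^l$ and $g_0,\dots,g_m:S\to\mathbb R$ be rational of degree at most $(md)^C$, with denominators that do not vanish on $S$. Then there is a nonzero polynomial $P$ on $\mathbb R^l$ of degree at most $(md)^{Cm}$ with the following property.*

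*If an open cube of side $4\kappa$ meets $\Pi(S)$ and avoids $\{P=0\}$, then there is a $C^2$ map $\sigma$ from this cube to $S$ with $\Pi\circ\sigma=\mathrm{id}$. On the concentric open cube of side $2\kappa$, all first partial derivatives of $g_j\circ\sigma$ are bounded by $2\max_S|g_j|/\kappa$.*

**Proof of Lemma 4.** The support function of a compact set is differentiable almost everywhere. So, on each nonempty fibre $\Pi^{-1}(z)$, almost every linear form has a unique maximizer. By Fubini's theorem, some linear form $\mu$ has a unique maximizer for almost all $z\in\Pi(S)$.

Let $G$ be a coordinate function or one of the $g_j$. Define $G^*(z)$ as the largest value of $G$ among the maximizers of $\mu$ on $\Pi^{-1}(z)$. The set
$$
\{(\Pi(s),\mu(s),G(s)):s\in S\}\subset\mathbb R^{l+2}
$$
is defined by one quantifier block. Hence it has a quantifier-free description with degree sum at most $(md)^{Cm}$.

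From this set we can define, with a bounded number of further variables, the set $\Pi(S)$, the set of points near which $G^*$ is defined and $C^2$, and its subsets where $\partial_i^2G^*\ge0$. These sets therefore also have descriptions with degree sum at most $(md)^{Cm}$. Let $P$ be the product of all nonconstant polynomials in these descriptions, for all $G$.

The cube in question is contained in, or disjoint from, each of these sets. So it lies in $\Pi(S)$. Semialgebraic functions are $C^2$ outside a nowhere dense set, so every $G^*$ is $C^2$ on the cube.

Let $\sigma$ consist of the $G^*$ for the coordinate functions. Almost everywhere, $\sigma\in S$, $\Pi\circ\sigma=\mathrm{id}$ and $g_j\circ\sigma=g_j^*$. By continuity this holds everywhere. Along each coordinate line, $g_j^*$ is convex or concave, which gives the derivative bound. ∎

## 3 Approximate First Integrals and Gaussian Tails

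### 3.1 The general construction

Fix a compact interval $I_0\subset[0,1]$, an analytic function $f$ on $I_0$, and $r\ge1$. Put $\mathbf f:=(x,f,\dots,f^{(r-1)})$ and write $z=(x,y_0,\dots,y_{r-1})$ for points of $\mathbb R^{r+1}$. We assume the following.

- The conclusion of Lemma 3 holds for $\mathbf f$ and all intervals $J\subset I_0$.
- A polynomial $A(x,y_0,\dots,y_r)$ vanishes along $(\mathbf f,f^{(r)})$. With $A_j:=\partial A/\partial y_j$, the function $A_r(\mathbf f,f^{(r)})$ has no zero on $I_0$.
- A compact box $\mathcal B$ contains $\mathbf f(I_0)$ in its interior, and $f^{(r)}=a\circ\mathbf f$ for a Nash function $a$ near $\mathcal B$.

Let $\vartheta$ be the column of the $r$ forms $\mathrm dy_j-y_{j+1}\mathrm dx$, $0\le j<r$, on $\mathcal B$, where $y_r:=a(z)$. Let $B_f$ be the companion matrix with ones just above the diagonal and last row $-(A_0,\dots,A_{r-1})/A_r$, evaluated along $f$. Fix a solution $U_f:I_0\to\mathbb R^{k\times r}$ of the adjoint system
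$$
U_f'=-U_fB_f. \tag{7}
$$
Fix also a compact semialgebraic set $\mathcal U\subset\mathcal B\times\mathbb R^{k\times r}$ containing all points $(\mathbf f(x),U_f(x))$.

**Lemma 5.** *There is a moderate $\Lambda_0$ with the following property. Let $F$ be of type $(m,d)$ on $I\subset I_0$, and suppose that*
$$
\sup_I|F-f|\le\delta^{r+1},\qquad 0<\delta\le1/\Lambda_0 .
$$
*Then there are an open cube $K\subset\mathcal B$, centred on $\mathbf f(I)$ and with moderate inverse side length, and a $C^2$ map $\Theta:K\to\mathbb R^k$ such that for each $z\in K$ some matrix $U$ satisfies*
$$
\operatorname{dist}\bigl((z,U),\mathcal U\bigr)\preceq\delta,\qquad \mathrm d\Theta(z)-U\vartheta(z)\preceq\delta. \tag{8}
$$

**Proof of Lemma 5.** All moderate bounds below are independent of $\delta$. Define
$$
Y_j:=\xi_0^jp_m,\qquad g_j:=\xi_0^jA(p_0,Y_0,\dots,Y_r).
$$
For $j\le m+r+2$, these functions and their images under $\nabla$ have degree at most $(md)^C$, with powers of $Q$ as denominators. Note that $Y_j\circ\gamma=F^{(j)}$.

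*Step 1: Derivatives of the error.* By Lemma 1, $F^{(j)}\preceq1$ for $j\le m+r+1$ on a long interval $J$. Taking $j$-th differences of $\chi:=F-f$ with step $\pm t$, where $t:=\delta|J|/(2r)$, gives
$$
|\chi^{(j)}|\le(2/t)^j\delta^{r+1}+jt\sup_J|\chi^{(j+1)}|\preceq\delta,\qquad 0\le j\le r .
$$
Thus $g_0\circ\gamma\preceq\delta$. By Lemma 1 again, we may shrink $J$ to a long interval on which $g_j\circ\gamma\preceq\delta$ for $0\le j\le m$.

*Step 2: Derivatives with respect to the constants.* Put $\rho:=\nabla g_0\circ\gamma$. Let $\Psi$ be the $r\times m$ matrix with rows $\nabla Y_j\circ\gamma$, $0\le j<r$. For large $\Lambda_0$, the value of $A_r$ along $F$ is bounded away from zero on $J$. Since $\nabla g_0=\sum_jA_j\nabla Y_j$, (4) gives
$$
\Psi'=B_F\Psi+e_r\rho/A_r ,
$$
where $e_r$ is the last unit column and $B_F$, $A_r$ are evaluated along $F$.

Let $U$ solve $U'=-UB_F$ and agree with $U_f$ at one point of $J$. By Gronwall's inequality, $U-U_f\preceq\delta$. Moreover,
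$$
(U\Psi)'=b\rho,\qquad b:=Ue_r/A_r ,
$$
and $\|b\|_m\preceq1$ by Step 1. Apply Lemma 2 successively to the $k$ components of $b$, and note that $\rho^{(j)}=\nabla g_j\circ\gamma$. We obtain a long interval, again called $J$, a *constant* matrix $c\in\mathbb R^{k\times m}$ and columns $\beta_j(x)\preceq1$ such that
$$
U\,(\nabla Y_j)_{j<r}=c+\sum_{j<m}\beta_j\nabla g_j \tag{9}
$$
at $p=\gamma(x)$, for all $x\in J$.

*Step 3: Leaving the curve.* Put $\Pi:=(p_0,Y_0,\dots,Y_{r-1})$. Let $S$ be the set of all $(p,U,\beta_0,\dots,\beta_{m-1})$ which satisfy (9) and
$$
\begin{gathered}
|p|\le N,\qquad |Q(p)|\ge1/N,\qquad \Pi\in\mathcal B,\qquad \max_{j<m}|\beta_j|\le\Lambda,\\
\max_{j\le m}|g_j|\le\Lambda\delta,\qquad |Y_r-a(\Pi)|\le\Lambda\delta,\qquad \operatorname{dist}\bigl((\Pi,U),\mathcal U\bigr)\le\Lambda\delta .
\end{gathered}
$$
With a suitable moderate $\Lambda$ and a sufficiently large $N$, this set contains the points found in Step 2 for all $x\in J$. No bound on $N$ is needed.

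The set $S$ satisfies the assumptions of Lemma 4. Let $P$ be the resulting polynomial. By Lemma 3, there is an $x_*\in J$ such that a cube of side $4\kappa$ centred at $\mathbf f(x_*)$ avoids $\{P=0\}$, where $1/\kappa$ is moderate. For large $\Lambda_0$ this cube contains $\Pi(\gamma(x_*))$. So Lemma 4 yields a section $\sigma$, and $\mathrm d(g_j\circ\sigma)\preceq\delta$ on the concentric cube $K$ of side $2\kappa$.

Multiply (9) by the column $\mathrm dH$ and use (4). At every point of $S$,
$$
U\,(\mathrm dY_j-Y_{j+1}\mathrm dp_0)_{j<r}=c\,\mathrm dH+\sum_{j<m}\beta_j(\mathrm dg_j-g_{j+1}\mathrm dp_0).
$$
Pulling this identity back by $\sigma$ gives (8) with $\Theta:=cH\circ\sigma$. ∎

### 3.2 The Gaussian tail

**Theorem 1.** *There is an absolute constant $C$ such that the following holds.*

*(a) If $F$ is of type $(m,d)$ on an interval $I\subset[0,1]$ of length $\ell$, then*
$$
\sup_{x\in I}|F(x)-\Phi(-x)|\ \ge\ (\ell/2)^{(md)^{Cm}} .
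$$

*(b) If $m\ge2$, $d\ge m^2$ and $d^m\ge C$, there are positive functions $h_-,h_+$ of type $(m,d)$ on $[0,\infty)$ with*
$$
\phi(x)/h_-(x)\le\Phi(-x)\le\phi(x)/h_+(x)\qquad(x\ge0),
$$
*and both bounds have relative error at most $\exp(-d^{m/10})$.*

If $h>0$ has type $(m,d)$, then $\phi/h$ has type $(m+3,d)$. So the theorem implies (1) and (2). Because part (a) holds on short intervals, it also covers case distinctions and oscillating functions.

**Corollary.** *Let $s,T\ge2$. Consider an algorithm which stops after at most $s$ steps for each input $x\in[0,1]$. A step may load a real constant, apply one of $+,-,\times,/,\sqrt{\ },\exp,\log,\arctan$, branch on a sign, or apply $\sin$, $\cos$ or the integer part to a number in $[-T,T]$. Then its uniform error as an approximation to $\Phi(-x)$ is at least $T^{-s^{Cs}}$.*

For fixed $T$ and large $n$, therefore, $n$ correct digits require at least a constant multiple of $\log n/\log\log n$ steps. We have no matching upper bound for this count of single operations. The matching bound in (2) needs $d\ge m^2$.

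**Proof of Theorem 1.** (a) We may assume that $I$ is compact. Let $f(x):=\Phi(-x)$, and let $R:=f/\phi$ be Mills' ratio, so that $R'=xR-1$.

The functions $x,f,f'$ are algebraically independent. Indeed, a relation between them can be written as $\sum_j\phi^jP_j(x,R)=0$ with polynomials $P_j$. For the first nonzero $P_j$, the function $P_j(x,R(x))$ would decay faster than any power as $x\to\infty$. The asymptotic series $x^{-1}-x^{-3}+3x^{-5}-\cdots$ of $R$ would then be algebraic and hence convergent, which it is not.

The curve $(x,f,f')$ is an invertible affine image of $(x,\int_0^xe^{-t^2/2}\mathrm dt,e^{-x^2/2})$. The latter curve is thus arithmetic, and the conclusion of Lemma 3 holds for both.

We apply Lemma 5 with $I_0=[0,1]$, $r=2$, $A=y_2+xy_1$ and $\mathcal B=[-1,2]\times[-1,1]\times[-1,-1/5]$. The equation $R'=xR-1$ says precisely that
$$
U_f:=(1,R)=(1,-f/f')
$$
solves (7). Let $\mathcal U$ be the graph of $z\mapsto(1,-y_0/y_1)$ over $\mathcal B$.

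Suppose that $\sup_I|F-f|\le\delta^3$ with $0<\delta\le1/\Lambda_0$. Take a closed square in $K$ on which $x$ is constant and whose side $\kappa$ has a moderate inverse. On this square, (8) reads
$$
\mathrm d\Theta-\Bigl(\mathrm dy_0-\frac{y_0}{y_1}\,\mathrm dy_1\Bigr)\preceq\delta .
$$
The integral of $\mathrm d\Theta$ around the boundary is zero. By Green's theorem, the integral of the form in parentheses has modulus
$$
\iint\frac{\mathrm dy_0\,\mathrm dy_1}{|y_1|}\ge\kappa^2 .
$$
Hence $\kappa^2\preceq\delta$, so $1/\delta$ is moderate. This proves (a).

(b) With $v:=1/(1+x)$, the formula $R(x)=\int_0^\infty e^{-xt-t^2/2}\mathrm dt$ becomes
$$
R(x)=vG(v),\qquad G(v):=\int_0^\infty e^{-t}e^{vt-(vt)^2/2}\,\mathrm dt .
$$
Birnbaum's bound $R(x)\ge2/(\sqrt{4+x^2}+x)$ shows that $G\ge1$ on $[0,1]$. By the Fourier representation of the Gaussian, the $j$-th derivative of $e^{w-w^2/2}$ is bounded by $2j^{j/2}$. Hence $|G^{(j)}|\le2j^{3j/2}$.

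By Jackson's theorem, for $N>2j$ there is a polynomial $P$ of degree less than $N$ with $|P-G|\le(2/N)^j\sup|G^{(j)}|$ on $[0,1]$. For large $N$ and $j:=\lfloor(N/6)^{2/3}\rfloor$, this is at most $\eta:=2\cdot3^{-j}$. So
$$
h_\pm:=\frac1{v\,(P(v)\pm\eta)}
$$
give bounds with relative error at most $2\eta$.

Take $k:=\lfloor d/m\rfloor\ge d^{1/3}$ and $N:=k^{m-1}\ge d^{m/6}$. Use the equations $(1+p_0)p_1=1$ and $p_{i+1}=p_i^k$ for $1\le i\le m-2$. Writing exponents in base $k$ turns $P(v)$ into a polynomial $\tilde P(p_1,\dots,p_{m-1})$ of degree at most $(m-1)(k-1)$. The last equation, $p_mp_1(\tilde P\pm\eta)=1$, has degree at most $mk\le d$. The system is triangular and nonsingular, so $h_\pm$ has type $(m,d)$. Finally, $2\eta\le\exp(-d^{m/10})$ for large $d^m$. ∎

**Proof of the Corollary.** Suppose that on some interval the first steps follow one path, and that their results are coordinates of a curve of type $(Cs,2)$. The next step can fail to be regular only where an argument takes one of at most $CT$ values: zero, an integer or a multiple of $\pi$. If that argument is constant, there is no difficulty. Otherwise, by Lemma 1(a), it takes these values at most $Ts^{Cs^2}$ times, and we pass to a subinterval avoiding them.

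After $s$ steps, the output has type $(Cs,2)$ on an interval of length at least $T^{-s}s^{-Cs^3}$. Now apply Theorem 1(a). ∎

## 4 General Differential Equations

Let $f$ be real analytic on $[0,1]$ with rational Taylor coefficients at $0$. We consider two conditions.

**(A)** Near $0$, $f^{(n)}=V(x,f,\dots,f^{(n-1)})$ for some $n\ge1$, where $V$ is a quotient of integer polynomials whose denominator does not vanish at the initial point.

**(B)** The function $f$ satisfies a nontrivial linear differential equation with coefficients in $\mathbb Q[x]$, possibly singular at $0$.

**Theorem 2.** *Suppose that $f$ satisfies (A) or (B). Then either $f$ is elementary, of some type, on a subinterval of $[0,1]$, or there is a constant $C$ such that*
$$
\sup_{[0,1]}|F-f|\ge\exp\bigl(-2^{m^C}\bigr)
$$
*for all $m\ge2$ and all $F$ of type $(m,2)$ on $[0,1]$.*

**Theorem 3.** *Suppose that $f$ satisfies (A) and that the components of $\mathbf f=(x,f,\dots,f^{(n-1)})$ are algebraically independent. Suppose also that near no point of this curve does the equation have $n$ first integrals whose differentials are linearly independent and have Nash coefficients. Then there is a constant $C$ such that*
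$$
\sup_{[0,1]}|F-f|\ge\exp\bigl(-(md)^{Cm}\bigr)
$$
*for all $F$ of type $(m,d)$ on $[0,1]$. For $m\ge2$, $d\ge m^2$ and $d^m\ge C$, some such $F$ has error at most $\exp(-d^{m/10})$.*

**Illustration.** Let $f\ne0$ satisfy (A) with a homogeneous linear equation of order two whose differential Galois group contains $SL_2$, for instance Airy's equation. Then Theorem 3 applies; see van der Put and Singer (2003) for the Galois theory. The orbit of $f$ has dimension two, which gives the algebraic independence. The $y$-gradients of two first integrals as above would form a fundamental matrix of (7) that is algebraic over $\mathbb C(x,f,f')$. This is impossible, since the group has dimension at least three.

Another example is
$$
f(x)=\frac{\mathcal K(\frac12+\frac x4)+\mathcal K(\frac12-\frac x4)}{2\mathcal K(\frac12)},\qquad \mathcal K(t):=\frac1{\operatorname{agm}(1,\sqrt{1-t})}.
$$
It solves Legendre's equation for elliptic periods in the variable $t=\frac12+\frac x4$, with $f(0)=1$ and $f'(0)=0$. For large $m$, the arithmetic-geometric mean gives approximations of type $(m,2)$ with error at most $\exp(-2^{m/C})$. So the double exponential in Theorem 2 cannot be avoided.

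**Proof of Theorem 2.** Let $r$ be minimal such that $x,f,\dots,f^{(r)}$ are algebraically dependent. Since the Taylor coefficients are rational, there is a relation $A$ of minimal degree with integer coefficients. By minimality, $A_r$ does not vanish identically along $f$. If $r=0$, it follows that $f$ is elementary on a subinterval.

Let $r\ge1$. Then $\mathbf f=(x,f,\dots,f^{(r-1)})$ is arithmetic. Near a point where $A_r\neq0$, choose $I_0$, $\mathcal B$ and $a$ as in Section 3.1. We can arrange that $\mathcal B$ has rational corners and that the graph of $a$ is the part of $\{A=0\}$ in a box with rational corners.

Let $U_f$ be the $r\times r$ solution of (7) which equals the identity at a point of $I_0$. After shrinking $I_0$, we may take
$$
\mathcal U:=\mathcal B\times\{U:\|U-\mathrm{Id}\|\le1/4\},
$$
where $\|\cdot\|$ is the operator norm. The vector field $\mathcal D:=\partial_x+\sum_{j<r}y_{j+1}\partial_{y_j}$, with $y_r=a(z)$, is annihilated by $\vartheta$, and $\mathbf f$ is an integral curve of it.

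Let $F$ have type $(m,2)$ and uniform error $\delta^{r+1}$. We may assume that $\delta>0$ and that $1/\delta$ exceeds a sufficiently large moderate number. Lemma 5 with $I=I_0$ gives $K$ and $\Theta=cH\circ\sigma$ with
$$
\|\partial_y\Theta-\mathrm{Id}\|\le1/2,\qquad|\mathcal D\Theta|\le\eta\qquad\text{on }K, \tag{10}
$$
where $0<\eta\preceq\delta$. Shrink $K$ to an open cube which still meets the curve and whose corners are rational with moderate denominators.

*Step 1: A gap for $\eta$.* Keep $K$ fixed, as well as the kinds of the equations $E_i$ and the indices occurring in them. Let $\zeta$ collect all real parameters in the construction of $\Theta$: the coefficients of the polynomial equations, the matrix $c$, the numbers $N,\Lambda,\delta$ defining $S$, and the linear form $\mu$ from the proof of Lemma 4. There are at most $m^C$ of them.

Let $\mathcal T$ be the set of all $\eta>0$ for which some $\zeta$ has the following two properties. The maximization rule in the proof of Lemma 4 defines a $C^1$ map $\sigma:K\to S$, and $\Theta=cH\circ\sigma$ satisfies (10).

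Only derivatives of $\Theta$ occur in (10), and they are rational in $\zeta$, $\sigma$ and the derivatives of $\sigma$. So $\mathcal T$ is defined by a first-order formula with a bounded number of quantifier blocks. It involves at most $m^C$ variables and at most $m^C$ polynomials, of degree at most $m^C$ and with moderate integer coefficients.

By quantifier elimination, $\inf\mathcal T$ is zero or a root of a nonzero integer polynomial with coefficients bounded by $\exp(2^{m^C})$. If it is positive, it is therefore at least $\exp(-2^{m^C})$. Since our $\eta\preceq\delta$ lies in $\mathcal T$, this gives the asserted bound. It remains to show that $\inf\mathcal T=0$ makes $f$ elementary on a subinterval.

*Step 2: Passing to the limit.* If $\inf\mathcal T=0$, then $\mathcal T=(0,\infty)$. Choose $\zeta$ as a semialgebraic function of $\eta\in(0,1)$. This gives solutions of (10) of the form
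$$
\Theta_\eta(z)=\theta_0(z,\eta)+\sum_ic_i(\eta)L_i(\theta_i(z,\eta)),
$$
where the $\theta_i$ and $c_i$ are semialgebraic, and each $L_i$ is $\log|\cdot|$ or $\arctan$.

We use Puiseux expansions with parameters. For a semialgebraic real function $\theta(z,\eta)$, there is an integer $q\ge1$ such that, for every $z_0$ outside an algebraic hypersurface,
$$
\theta(z,t^q)\equiv0\qquad\text{or}\qquad\theta(z,t^q)=t^\nu w(z,t) \tag{11}
$$
for $z$ near $z_0$ and small $t>0$. Here $\nu\in\mathbb Z$, and $w$ is Nash and nonzero near $(z_0,0)$.

To see this, take a squarefree polynomial equation for $\theta$. Multiply its discriminant, its highest and lowest nonzero coefficients, and a nonzero polynomial vanishing at the discontinuities of $\theta$. Write the product as $\eta^j\Delta(z,\eta)$ with $\Delta(\cdot,0)\not\equiv0$. If $\Delta(z_0,0)\ne0$, the roots are unramified near $(z_0,0)$ off $\{\eta=0\}$. After a substitution $\eta=t^q$, the nonzero roots and their reciprocals are meromorphic with poles only on $\{t=0\}$. This gives (11).

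The curve $\mathbf f$ lies in no hypersurface. So we may choose $z_0\in K$ on the curve, and one $q$, such that (11) holds for all components of the $\theta_i$ and $c_i$. Then there is a convergent expansion
$$
\Theta_{t^q}(z)-\Theta_{t^q}(z_0)=\sum_{j\ge-j_0}\Theta^{[j]}(z)\,t^j .
$$
The terms $\nu\log t$ cancel in this difference, and for unbounded arguments of $\arctan$ we use $\arctan\theta=\pm\pi/2-\arctan(1/\theta)$. Each $\Theta^{[j]}$ is a finite linear combination of Nash functions, logarithms of positive Nash functions and arctangents of Nash functions.

By (10), the first derivatives of $\Theta_\eta$ are bounded uniformly in $\eta$. Hence $\Theta^{[j]}=0$ for $j<0$, and $\Theta^{[0]}$ satisfies (10) near $z_0$ with $\eta=0$. In particular,
$$
\Theta^{[0]}(x,f,\dots,f^{(r-1)})=0,\qquad\det\partial_y\Theta^{[0]}\ne0 .
$$

Introduce one new variable for each Nash function, logarithm and arctangent in $\Theta^{[0]}$. Define each Nash function by its minimal polynomial. The derivative of that polynomial in the new variable, evaluated at the function, is a nonzero Nash function of $z$, so it does not vanish identically on $\mathbf f$. On a subinterval, the resulting system is therefore nonsingular, and $f$ is elementary there. ∎

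**Proof of Theorem 3.** Put $r:=n$, and obtain $A$ by clearing the denominator in (A). Let $I_0=[0,x_0]$ be short, and let $U_f$ solve (7) with $U_f(0)=\mathrm{Id}$. Then $(\mathbf f,U_f)$ solves a regular initial value problem which is rational over $\mathbb Q$. Suppose that $\sup|F-f|\le\delta^{r+1}$ with $0<\delta\le1/\Lambda_0$. We show that $1/\delta$ is moderate.

*Case 1: All entries of $U_f$ are algebraic over $\mathbb R(\mathbf f)$.* Near some point of the curve, $U_f=W\circ\mathbf f$ with an invertible Nash matrix $W$. The forms $W\vartheta$ are not all closed, since their primitives would be first integrals of the excluded kind. So some coefficient of $\mathrm d(W\vartheta)$ is a nonzero Nash function, and it does not vanish identically on the curve.

Shrink $I_0$ and $\mathcal B$ so that this coefficient is bounded away from zero, and let $\mathcal U$ be the graph of $W$. Lemma 5 gives $\mathrm d\Theta-W\vartheta\preceq\delta$. Green's theorem on a square in the corresponding coordinate plane finishes the argument, as in Theorem 1.

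*Case 2: Some entry $u$ of $U_f$ is transcendental over $\mathbb R(\mathbf f)$.* Say it lies in row $i$ and in the column belonging to $y_j$. Then $(\mathbf f,u)$ is arithmetic. Take any admissible $\mathcal U$. In Step 3 of the proof of Lemma 5, append this entry of $U$ to $\Pi$, and append $u$ to $\mathbf f$. The same proof gives a cube in $\mathbb R^{r+2}$, with last coordinate $u$, on which
$$
\partial\Theta_i/\partial y_j-u\preceq\delta,\qquad\partial\Theta_i/\partial u\preceq\delta .
$$
Integration around a square of side $\kappa$ in the $(y_j,u)$-plane gives $\kappa^2\preceq\delta$, with $1/\kappa$ moderate.

For the upper bound, note that the analytic function $f$ is approximated on $[0,1]$ by polynomials of degree less than $N$ with error $Ce^{-N/C}$. Now use the base-$k$ substitution from the proof of Theorem 1(b), with $v=x$. ∎

## References

Avram, F. (2013). On Dümbgen's exponentially modified Laplace continued fraction for Mill's ratio. arXiv:1306.2989.

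Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93.

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Bertrand, D. and Beukers, F. (1985). Équations différentielles linéaires et majorations de multiplicités. *Ann. Sci. École Norm. Sup.* 18.

Binyamini, G. (2019). Zero counting and invariant sets of differential equations. *Int. Math. Res. Not.*; arXiv:1510.00120.

Birnbaum, Z. W. (1942). An inequality for Mill's ratio. *Ann. Math. Statist.* 13.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bombieri, E. and Pila, J. (1989). The number of integral points on arcs and ovals. *Duke Math. J.* 59.

Borwein, J. M. and Borwein, P. B. (1988). On the complexity of familiar functions and numbers. *SIAM Rev.* 30.

Dümbgen, L. (2010, revised 2026). Bounding standard Gaussian tail probabilities. arXiv:1012.2063.

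Gabrielov, A. (1999). Multiplicity of a zero of an analytic function on a trajectory of a vector field. In *The Arnoldfest*, Fields Inst. Commun. 24.

Gabrielov, A. and Vorobjov, N. (2004). Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*. Kluwer.

Gasull, A. and Utzet, F. (2014). Approximating Mills ratio. *J. Math. Anal. Appl.* 420.

Gordon, R. D. (1941). Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. *Ann. Math. Statist.* 12.

Grigoriev, D. (1994). Deviation theorems for Pfaffian sigmoids. *Algebra i Analiz* 6.

Marker, D. and Steinhorn, C. (1994). Definable types in o-minimal theories. *J. Symbolic Logic* 59.

Prelle, M. J. and Singer, M. F. (1983). Elementary first integrals of differential equations. *Trans. Amer. Math. Soc.* 279.

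Risch, R. H. (1976). Implicitly elementary integrals. *Proc. Amer. Math. Soc.* 57.

Rosenlicht, M. (1976). On Liouville's theory of elementary functions. *Pacific J. Math.* 65.

van den Dries, L., Macintyre, A. and Marker, D. (1997). Logarithmic-exponential power series. *J. London Math. Soc.* 56.

van der Put, M. and Singer, M. F. (2003). *Galois Theory of Linear Differential Equations*. Springer.

Shenton, L. R. (1954). Inequalities for the normal integral including a new continued fraction. *Biometrika* 41.

Yarotsky, D. (2021). Elementary superexpressive activations. arXiv:2102.10911.
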